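# Limits of Inlier Recovery via Gram-Matrix Overlap: A Sharp Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Khoo and Wang identify the matched points (inliers) of two Gaussian point sets from the Hadamard product $H$ of their Gram matrices. With $n$ points in dimension $d\asymp n$, their guarantee requires order $\sqrt{n\log n}$ inliers. We determine how far this can be lowered, in their noiseless model, by algorithms that read the diagonal of $H$ and make statistical queries about its rows at the accuracy of $n$ samples. Write the expected number of inliers as $\sqrt n\,e^{-\lambda}$. For $d\ge\sqrt n\log^{17}n$ and $\log\log n\ll\lambda\ll\log n$, we prove that
$$\exp\Big\{(8+o(1))\,\frac{\lambda^2}{\log(\log n/\lambda)}\Big\}$$
queries are necessary and sufficient to find one inlier. Thus the limit for polynomially many queries is $\sqrt n\exp\{-\Theta(\sqrt{\log n\log\log n})\}$ inliers, which is below the planted clique scale by more than any power of $\log n$. A polynomial-time algorithm that uses only $H$ achieves exact recovery at this scale. The dimension condition is optimal up to logarithmic factors. In particular, for $\log^6n\le d\le n^{1/2-\varepsilon}$, a sufficiently large constant number of inliers can be recovered from $H$ in polynomial time.

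## 1 Introduction

In robust registration, we observe pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R^d$, $i\in[n]$. An unknown subset of about $k$ pairs is related by a common rotation, and the others are outliers. Wu, Khoo and Wang [11] eliminate the rotation by forming $H=(X^\top X)\circ(Y^\top Y)$, and they view the result as a planted clique problem with dependent, heavy-tailed entries. For Gaussian data with $\log n\lesssim d\lesssim n^2/\log n$, they show that the row sums of $H$ recover the inliers once $k\gtrsim\sqrt{(n+d)\log n}$. They give no lower bound.

Their model is noiseless, so an algorithm that sees $X$ and $Y$ separately can simply test whether $\|X_i\|=\|Y_i\|$. The meaningful question is therefore what can be extracted from $H$. The planted clique analogy suggests a barrier at $k\asymp\sqrt n$. We locate the barrier in the statistical query model that Feldman et al. [4] used for planted clique, with the diagonal of $H$ given for free. Both the heavy tails and the dependence change the answer.

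There are three results. Write $k=\sqrt n\,e^{-\lambda}$, and assume $d\ge\log^6n$.

- **A lower bound.** If $d\ge\sqrt n\log^{17}n$ and $\lambda\gg\log\log n$, then finding even one inlier takes $\exp\{(8-\varepsilon)\lambda^2/\log(C_\varepsilon\log n/\lambda)\}$ queries (Theorem 1). This covers the regime $d\asymp n$ emphasized in [11].
- **A matching construction.** For $\log\log n\ll\lambda\ll\log n$, counting large partial row sums attains the constant $8$ (Theorem 2). Applied to $H$ itself, this method recovers $\sqrt n\exp\{-\frac14\sqrt{\log n\log\log n}\}$ inliers exactly in time $n^{2+o(1)}$.
- **A transition at $d\approx\sqrt n$.** If $d\le\sqrt n/\log^{21}n$, then $n^2$ queries recover as few as order $\log n/\log(\sqrt n/d)$ inliers (Theorem 3).

The closest earlier work is that of Kannan and Vempala [6] on hidden hubs in a Gaussian matrix with independent entries. They discovered that a divergent $\chi^2$ distance can be exploited by emphasizing large entries. At the critical variance ratio $2$, whose tails resemble ours, they recover $C\sqrt n\log^{1/4}n$ hubs, and they rule out polynomial statistical query algorithms for $n^{1/2-\delta}$ hubs. Lower bounds of this kind use pairwise correlations between row distributions. That method does not apply directly to $H$: given the points, a new row lies on a set of dimension $O(d)$, and its law can be singular. Following the strategy of Diakonikolas et al. [3], we prove concentration for each query instead. We do so by hypercontractivity on the sphere [2], which Klartag and Regev [7] used for a related sampling problem.

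Our algorithms borrow the search for a small seed set from [1], and the search for a clique of consistent pairs from [12]. The recent work [9] concerns a different problem, in which all points are matched through an unknown permutation.

Section 2 sets up the model, and Section 3 states the lower bound. Sections 4 and 5 give the two algorithms that show its sharpness. Section 6 discusses what remains open. The theorems are proved in the appendices.

### 1.1 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\circ$ is the entrywise product. For a measure $\mu$, we write $\mu(f)=\int f\,d\mu$. The notation $a\ll b$ means $a/b\to0$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, and all estimates are for large $n$. Unspecified constants $C$ may change from line to line. Running times count arithmetic operations, given $H$.

## 2 Model Setting

We use the model of [11] with a random inlier set.

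**Assumption 1.**

1. Each $i\in[n]$ belongs to $G$ independently with known probability $r$, and $B=[n]\setminus G$.
2. The $X_i\sim\mathcal N(0,I_d)$ are independent. For an unknown orthogonal matrix $R$, $Y_i=RX_i$ if $i\in G$. If $i\in B$, then $Y_i\sim\mathcal N(0,I_d)$ independently.
3. $d\ge\log^6n$, and $k:=rn=\sqrt n\,e^{-\lambda}$ satisfies $1\le k\le\sqrt n$.

Put $u_i=X_i/\|X_i\|$ and $v_i=R^\top Y_i/\|Y_i\|$, so that $u_i=v_i$ on $G$. Knowing $H$ is equivalent to knowing
$$w_i=H_{ii}^{1/4}=\sqrt{\|X_i\|\|Y_i\|},\qquad h_{ji}=\frac{d\,H_{ji}}{\sqrt{H_{jj}H_{ii}}}=d\langle u_j,u_i\rangle\langle v_j,v_i\rangle .$$
Given $G$, the $w_i$ are independent of the directions $(u_i,v_i)_{i\le n}$.

An additional pair drawn from the same model produces a new row $(w_0,h)$, where
$$h_i=d\langle x,u_i\rangle\langle y,v_i\rangle,\qquad i\in[n].$$
Here $x$ and $y$ are uniform on $S^{d-1}$. They are equal with probability $r$ (an *inlier row*) and independent otherwise (an *outlier row*). Let $D$ be the law of $(w_0,h)$ given the original $n$ pairs.

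**Definition 1.** A *query algorithm with precision $m$* reads $w_1,\dots,w_n$ exactly and adaptively chooses measurable functions $f(w_0,h)\in[0,1]$. For each $f$, an oracle returns an arbitrary number within
$$\max\Big\{\frac1m,\sqrt{\frac{D(f)(1-D(f))}{m}}\Big\}$$
of $D(f)$. The algorithm may use randomness and unlimited computation, and it must succeed for every such oracle.

This is the oracle $\mathrm{VSTAT}(m)$ of [4]. Precision $n$ models averaging over the $n$ rows of $H$, with errors of the size of the sampling fluctuations. By symmetry of $H$, a row sum is a diagonal entry plus a multiple of such an average. Queries that involve few coordinates can be answered from $H$ directly.

**Proposition 1.** *Suppose Assumption 1 holds. Fix a family of $n^{O(\log n)}$ queries, each depending only on $(h_i)_{i\in S}$ for some $S$ with $|S|\le n/2$. With high probability, for every $f$ in the family, the average of $f((h_{ji})_{i\in S})$ over $j\notin S$ is a valid answer at precision $n/\log^3n$.*

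*Proof.* Given the pairs indexed by $S$, the terms are i.i.d. with mean $D(f)$ and variance at most $D(f)(1-D(f))$. By Bernstein's inequality, each answer is invalid with probability at most $2\exp(-\log^3n/C)$. A union bound finishes the proof. ∎

## 3 The Query Lower Bound

### 3.1 The Role of the Tails

We begin with an informal explanation of the rate. An inlier entry $h_{ji}$ resembles the square of a Gaussian, with tail $e^{-t/2}$. Any other entry resembles a product of two independent Gaussians, with tail $e^{-t}$. The second tail is the square of the first, and the same relation holds on the diagonal.

Consequently, a threshold on the diagonal that retains a few inliers also retains about $n/k^2=e^{2\lambda}$ outliers. Guessing $s$ inliers from this pool takes $e^{2\lambda s}$ trials. A correct guess can be recognized once $(\log n/s)^{s/4}$ exceeds $e^\lambda$, that is, once $s\approx4\lambda/\log(\log n/\lambda)$. The next theorem says that no choice of queries does better.

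### 3.2 Lower Bound for Adaptive Queries

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon>1$ with the following property. Suppose Assumption 1 holds, $d\ge\sqrt n\log^{17}n$ and $\lambda\gg\log\log n$. There is an oracle of precision $n$ such that any algorithm making at most*
$$\exp\Big\{(8-\varepsilon)\frac{\lambda^2}{\log(C_\varepsilon\log n/\lambda)}\Big\}$$
*queries and returning an index $\hat\imath$ satisfies $\mathbb P(\hat\imath\in G)=o(1)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The theorem also excludes weak recovery. Applying it to a random element of the output shows that any estimate $\hat G$ of size $O(k)$ has $\mathbb E|\hat G\cap G|=o(k)$.

The main step controls the dependence in $H$. Given the inlier points, the outlier points move the mean of any fixed query on outlier rows by at most $\mathrm{polylog}(n)/d$, although their inner products have size $d^{-1/2}$. This effect falls below the sampling error $n^{-1/2}$ at $d\approx\sqrt n$.

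## 4 Partial Row Sum Matching

### 4.1 Matching Algorithm with Partial Row Sums

Let $g$ be the density of $\|X_1\|$, and let $\Pi_s(t)=\mathbb P(\chi_s^2\ge t)$. Fix $\varepsilon\in(0,1)$ and set
$$T=\tfrac12\log n,\qquad s=\Big\lceil\frac{(4+\varepsilon/3)\lambda}{\log(\log n/\lambda)}\Big\rceil,\qquad f_S^\pm(h)=\mathbf 1\Big\{\pm\sum_{i\in S}h_i\ge T\Big\}.$$
An $s$-element set $S$ *passes* if the answer to $f_S^+$ exceeds the answer to $f_S^-$ by at least $r\Pi_s(T)/2$. Taking this difference cancels the mean contribution of the outlier rows exactly.

**Algorithm 1 (Partial Row Sum Matching).**

1. Choose $t_*>\sqrt{d-1}$ with $g(t_*)=\log^3n/k$, and set $U=\{i:w_i\ge t_*\}$.
2. Search the $s$-subsets of $U$ for a set $S$ that passes. Fix $i_0\in S$.
3. Return $\hat G=S\cup\{i\notin S:(S\setminus\{i_0\})\cup\{i\}\text{ passes}\}$.

### 4.2 Consistency and Optimality

**Theorem 2.** *Suppose Assumption 1 holds and the precision is $m\ge n/\log^3n$.*

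*i) If $\log\log n\ll\lambda\ll\log n$, then with high probability Algorithm 1 returns $G$ after at most*
$$2n+\exp\Big\{(8+\varepsilon)\frac{\lambda^2}{\log(\log n/\lambda)}\Big\}$$
*queries. The term $2n$ is not needed to find one inlier.*

*ii) If $k\ge\log^4n$, then $n^{O(\log n)}$ queries suffice to recover $G$ with high probability.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Suppose Assumption 1 holds and $d\ge\sqrt n\log^{17}n$. The number of queries of precision $n$ needed to find an inlier with high probability is*

*i) $n^{16c^2+o(1)}$, if $k=\sqrt n\exp\{-c\sqrt{\log n\log\log n}\}$ with $c>0$ fixed, and superpolynomial if $c\to\infty$;*

*ii) $n^{\Theta(\log n)}$, if $\log^4n\le k\le n^{1/2-\delta}$ with $\delta>0$ fixed.*

*For fixed $c$ in i), and any $d\ge\log^6n$, the set $G$ can be recovered from $H$ with high probability in time $n^{\max\{2,\,1+16c^2\}+o(1)}$.*

*Proof.* For fixed $c$, we have $\log(\log n/\lambda)=(\frac12+o(1))\log\log n$. Apply Theorems 1 and 2, and let $\varepsilon\to0$ slowly. The bound of Theorem 1 increases with $\lambda$, which gives the case $c\to\infty$. For ii), use $\lambda\ge\delta\log n$ in Theorem 1, together with Theorem 2 ii). Finally, apply Proposition 1 to the family of all $f_S^\pm$. Each query is then answered in time $O(n\log n)$. ∎

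## 5 Moment Matching

### 5.1 Matching Algorithm with Fourth Moments

Below $d\approx\sqrt n$, the dependence in $H$ becomes useful. Put $a_{ij}=\langle u_i,u_j\rangle$ and $b_{ij}=\langle v_i,v_j\rangle$. For an outlier row,
$$\mathbb E[h_ih_j]=a_{ij}b_{ij},\qquad \mathbb E[h_i^2h_j^2]=\Big(\frac d{d+2}\Big)^2(1+2a_{ij}^2)(1+2b_{ij}^2).$$
Therefore
$$2(a_{ij}-b_{ij})^2=(1+2/d)^2\,\mathbb E[h_i^2h_j^2]-\big(1+2\,\mathbb E[h_ih_j]\big)^2.\tag{1}$$
The left side vanishes for two inliers, and it is typically of order $1/d$ otherwise. In this section, set $s=\lceil24\log n/\log(\sqrt n/d)\rceil$.

**Algorithm 2 (Moment Matching).**

1. Clip each $h_i$ to $[-\log^2n,\log^2n]$. For all $i<j$, query $h_ih_j$ and $h_i^2h_j^2$, affinely rescaled to $[0,1]$.
2. Estimate $(a_{ij}-b_{ij})^2$ by (1). Join $i$ and $j$ if the estimate is at most $\delta_n=\log^{10}n/\sqrt n$.
3. For each $s$-set, form its union with its common neighbors. Return the largest such union that is a clique.

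### 5.2 Consistency in Low Dimension

**Theorem 3.** *Suppose Assumption 1 holds, $d\le\sqrt n/\log^{21}n$, and the precision is $m\ge n/\log^3n$. Algorithm 2 makes at most $n^2$ queries, and*
$$\mathbb P(\hat G\ne G,\ |G|\ge2s)=o(1).$$
*It can be run on $H$ in time $n^{s+O(1)}$. In particular, if $d\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then $2\lceil24/\varepsilon\rceil$ inliers suffice in polynomial time.*

*Proof.* See Appendix D. ∎

**Remark 2.** Take $k=n^{1/4}$. As $d$ crosses a polylogarithmic window around $\sqrt n$, the query complexity rises from at most $n^2$ to $n^{\Theta(\log n)}$.

## 6 Conclusion

For $d\asymp n$, the inlier requirement of [11] can be lowered by a factor $\exp\{c\sqrt{\log n\log\log n}\}$ in polynomial time, for every fixed $c$, using only $H$. Polynomially many statistical queries cannot do more, and their optimal number is $n^{16c^2+o(1)}$. This barrier disappears in dimension below $\sqrt n/\mathrm{polylog}(n)$.

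The lower bound is unconditional within Definition 1. It does not cover algorithms that exploit individual off-diagonal entries, and the constant $8$ may be specific to queries. Restricted models can mispredict the difficulty of geometric problems [5], so other evidence of hardness would be valuable. The exact location of the transition near $d=\sqrt n$ also remains open.

## Appendix A. Preliminary Lemmas

We use twice the following standard consequence of Minkowski's integral inequality. For $q\le p$, the $L^q\to L^p$ norm of a tensor product of operators is at most the product of their norms.

### A.1 Independent Entries

Let $x,y,u,v$ be independent and uniform on $S^{d-1}$. Let $\mu$ be the law of $d\langle x,u\rangle^2$, and $\nu$ the law of $d\langle x,u\rangle\langle y,v\rangle$. Let $\mu_w$ and $\nu_w$ be the laws of $w_i$ for an inlier and an outlier. Put $Q_G=\mu^{\otimes G}\otimes\nu^{\otimes B}$.

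**Lemma 1.** *There is an absolute constant $C_0\ge2$ such that, for $7/d\le\eta\le1/2$,*
$$\Big\|\frac{d\mu}{d\nu}\Big\|_{L^{2-\eta}(\nu)}\le C_0\eta^{-1/4},\qquad\Big\|\frac{d\mu_w}{d\nu_w}\Big\|_{L^{2-\eta}(\nu_w)}\le C_0\eta^{-1/4}.$$

*Proof.* In the first case, let $g$ be the density of $\sqrt d\,|\langle x,u\rangle|$. Then $g(t)=g(0)b^{(d-3)/2}$ on $[0,\sqrt d]$, where $b=1-t^2/d$ and $g(0)\le1$. In the second case, let $g$ be the density of $\|X_1\|$ and set $b=1$. Here $(\log g)''\le-1$ and $g(\sqrt{d-1})\asymp1$ at the mode, so $g(t)\le Ce^{-(t-\sqrt{d-1})^2/2}$.

The geometric mean of two independent samples from $g$ has density
$$g_*(t)=2t\int_{\mathbb R}g(te^z)g(te^{-z})\,dz.\tag{2}$$
Allowing for the random sign under $\nu$, the $(2-\eta)$-th power of each norm is at most $2\int(g^2/g_*)^{1-\eta}g^\eta\,dt$. In the two cases respectively,
$$\frac{g(te^z)g(te^{-z})}{g(t)^2}=\Big(1-\frac{4t^2\sinh^2z}{d\,b^2}\Big)_+^{(d-3)/2}\quad\text{or}\quad e^{-2t^2\sinh^2z}.\tag{3}$$
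Both expressions are at least $1/2$ when $2t|\sinh z|\le b$. Hence $g_*\ge2tg^2\operatorname{arsinh}(b/2t)$.

For $t\le1/4$, this gives $g^2/g_*\le1/(t\log(1/t))$. After substituting $t=e^{-z}$, this range contributes at most $C\int_1^\infty e^{-\eta z}z^{-1/2}dz\le C\eta^{-1/2}$.

For $t\ge1/4$, it gives $g^2/g_*\le2/b$. The integrand is then at most $2e^{-\eta t^2/4}$ in the first case, since $\eta d\ge7$. It is at most $Ce^{-\eta(t-\sqrt{d-1})^2/2}$ in the second case. So this range also contributes at most $C\eta^{-1/2}$. Take the $(2-\eta)$-th root, and note that $\eta^{-\eta}$ is bounded. ∎

The next lemma is a variant of biased two-point hypercontractivity (see [10]) for likelihood ratios that need not be square integrable.

**Lemma 2.** *Let $2\le q\le3\le p$ and $q'=q/(q-1)$, and suppose $\|d\mu/d\nu\|_{L^{q'}(\nu)}\le M$ with $M\ge1$. Let the events $\{i\in G\}$ be independent, with probabilities $r_i\le(2M)^{-p}(pM)^{-3}$. Then, for every $\phi$,*
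$$\big(\mathbb E|Q_G(\phi)|^p\big)^{1/p}\le\exp\Big\{45M^2\sum_ir_i^{q'}\Big\}\,\|\phi\|_{L^q(\nu^{\otimes n})}.$$

*Proof.* By tensorization, take $n=1$ and write $\rho=r_1$. We may assume $\phi\ge0$ and $\|\phi\|_q=1$. Put $a=\nu(\phi)$ and $z=\|\phi-a\|_q$. Taylor's formula with integral remainder gives
$$t^q\ge a^q+qa^{q-1}(t-a)+|t-a|^q\qquad(t\ge0).$$
Hence $a^q+z^q\le1$. Hölder's inequality gives $\mu(\phi)\le a+Mz$, so it suffices to bound $J=(1-\rho)a^p+\rho(a+Mz)^p$.

If $Mz\ge1/p$, then $J\le1-z^q+\rho(2M)^p\le1$.

If $Mz<1/p$, then $a^p\le e^{-pz^q/3}\le1-pz^q/6$ and $(a+Mz)^p-a^p\le epMz$. Thus
$$J\le1+p\,(e\rho Mz-z^q/6).$$
The bracket is positive only when $z\le(6e\rho M)^{q'-1}$, so it is at most $6e^2(\rho M)^{q'}\le45M^2\rho^{q'}$. Taking $p$-th roots proves the claim. ∎

### A.2 Spherical Harmonics

Let $\psi_j$ be the orthonormal polynomials for the law of $\langle x,u\rangle$, and let $P_j=\psi_j/\psi_j(1)$. For a multi-index $\alpha$, put
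$$|\alpha|=\sum_i\alpha_i,\qquad\psi_\alpha(z)=\prod_i\psi_{\alpha_i}(z_i),\qquad P_\alpha(t)=\prod_iP_{\alpha_i}(t).$$
We use the following classical facts. The first three are in [8], and the fourth is in [2].

- **(F1)** The function $u\mapsto\psi_j(\langle x,u\rangle)$ is a spherical harmonic of degree $j$, and $\mathbb E_u[\psi_j(\langle x,u\rangle)\psi_l(\langle x',u\rangle)]=\delta_{jl}P_j(\langle x,x'\rangle)$.
- **(F2)** On $L^2(S^{d-1})$, the kernel $P_j(\langle x,x'\rangle)$ has operator norm $1/d$ for $j=1$, and $2/((d+2)(d-1))$ for $j=2$.
- **(F3)** $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,z)^j$, where $z$ is a coordinate of a uniform point of $S^{d-2}$.
- **(F4)** For $t\ge2$, multiplying the degree-$j$ harmonic component by $(t-1)^{-j/2}$, for every $j$, is a contraction from $L^2(S^{d-1})$ to $L^t(S^{d-1})$.

**Lemma 3.** *Let $x,x'$ be independent and uniform on $S^{d-1}$, and let $\xi=(x_1^2+x_2^2)^{1/2}\in[0,1]$. For every $\alpha$, every integer $j\ge1$ and every $0\le s\le d/4-2$,*
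$$\mathbb E|P_\alpha(\langle x,x'\rangle)|\le\mathbb E\xi^{|\alpha|},\qquad\mathbb E\xi^{2j}\le(2j/d)^j,\qquad\mathbb E(1-\xi)^{-s}\le4e^{2s^2/d}.$$

*Proof.* With $t=\langle x,x'\rangle$, we can realize $\xi$ as $|t+\mathrm i\sqrt{1-t^2}z|$. By (F3) and Hölder's inequality,
$$|P_\alpha(t)|\le\prod_i\mathbb E[\xi^{\alpha_i}\mid t]\le\mathbb E[\xi^{|\alpha|}\mid t].$$
The density of $\xi$ at $a$ is $(d-2)a(1-a^2)^{d/2-2}$, which gives $\mathbb E\xi^{2j}=j!/\prod_{0\le i<j}(d/2+i)$.

Finally, $(1-a)^{-s}\le e^{sa}(1-a^2)^{-s}$ and $sa\le2s^2/d+da^2/8$. So the integrand in the third expectation is at most $e^{2s^2/d}\cdot d\,a\,e^{-da^2/8}$, whose integral over $a\ge0$ is $4e^{2s^2/d}$. ∎

**Lemma 4.** *Let $F=\sum_{j\ge1}F_j$ be a function on a product of spheres, with real or square-summable values, where $F_j$ has total harmonic degree $2j$. Let $a\in\{1,2\}$, let $t\ge4$ be an integer, and let $0<\zeta\le1/(2t)$. If*
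$$\Big\|\sum_{i\ge j}F_i\Big\|_2\le b\,\zeta^{\max\{j,a\}}\qquad(1\le j\le t),$$
*then $\mathbb P(|F|>10b(t\zeta)^a)\le2e^{-t}$.*

*Proof.* Tensorizing (F4) gives $\|F_j\|_t\le t^j\|F_j\|_2$. For vector values, apply this to each coordinate and use the triangle inequality in $L^{t/2}$. Hence $\|\sum_{j<t}F_j\|_t\le3b(t\zeta)^a$. By Markov's inequality, this part exceeds $3eb(t\zeta)^a$ with probability at most $e^{-t}$. By Chebyshev's inequality, the remainder exceeds $b\zeta^a$ with probability at most $\zeta^{2(t-a)}\le e^{-t}$. ∎

### A.3 Removing the Dependence

Assume $d\ge\sqrt n\log^{17}n$, and put $\ell=\lceil\log^2n\rceil$. Let $D_1$ and $D_0$ be the laws of $h$ for an inlier row and an outlier row, given all the directions. Let $\bar D_0$ be the average of $D_0$ over $(u_i,v_i)_{i\in B}$. It still depends on $G$ and $u_G$.

**Proposition 2.** *Fix $G$ and $\phi:\mathbb R^n\to[0,1]$. Each of the following holds with probability at least $1-2e^{-\ell}$:*
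$$|D_1(\phi)-Q_G(\phi)|\le15\sqrt{\ell^3Q_G(\phi)/d},\tag{4}$$
$$|D_0(\phi)-\bar D_0(\phi)|\le20\,\frac{\ell^3}{d}\sqrt{\bar D_0(\phi)}.\tag{5}$$

*Proof.* For (4), fix $x=y$. The inner products of $x$ with $u_i$ ($i\in[n]$) and $v_i$ ($i\in B$) are i.i.d. Expand $\phi(h)=\sum_\alpha c_\alpha\psi_\alpha$ in these variables. Then $c_0=Q_G(\phi)$ and $\sum c_\alpha^2=Q_G(\phi^2)\le Q_G(\phi)$. Only even $|\alpha|$ occur, because $h$ is unchanged when all these variables change sign.

Now average over $x$. By (F1), the resulting terms are orthogonal functions of the directions. The term $\alpha$ has total degree $|\alpha|$ and squared norm $c_\alpha^2\,\mathbb EP_\alpha(\langle x,x'\rangle)$. By Lemma 3, this is at most $c_\alpha^2(2j/d)^j$ whenever $|\alpha|\ge2j$. Lemma 4 with $a=1$, $t=\ell$, $\zeta^2=2\ell/d$ and $b^2=Q_G(\phi)$ gives (4).

For (5), condition on $u_G$ and fix $(x,y)$. Expand
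$$\phi(h)=\sum_{\alpha,\beta}c_{\alpha\beta}(x,y)\,\psi_\alpha\big((\langle x,u_i\rangle)_{i\in B}\big)\,\psi_\beta\big((\langle y,v_i\rangle)_{i\in B}\big).$$
Here $\mathbb Ec_{00}=\bar D_0(\phi)$ and $\sum\mathbb Ec_{\alpha\beta}^2\le\bar D_0(\phi)$. Replacing $(u_i,v_i)$ by $(-u_i,-v_i)$ does not change $h$. So $c_{\alpha\beta}=0$ unless every $\alpha_i+\beta_i$ is even.

After averaging over $(x,y)$, the terms are again orthogonal, with squared norms
$$\mathbb E\big[c_{\alpha\beta}(x,y)c_{\alpha\beta}(x',y')P_\alpha(\langle x,x'\rangle)P_\beta(\langle y,y'\rangle)\big]\le K_\alpha K_\beta\,\mathbb Ec_{\alpha\beta}^2 .$$
Here $K_\alpha$ is the operator norm of the kernel $P_\alpha(\langle x,x'\rangle)$. By Schur's test and Lemma 3,
$$K_\alpha K_\beta\le\mathbb E\xi^{|\alpha|}\,\mathbb E\xi^{|\beta|}\le\mathbb E\xi^{|\alpha|+|\beta|}\le(2j/d)^j\quad\text{whenever }|\alpha|+|\beta|\ge2j.$$
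In total degree two we gain a further factor $1/d$. By parity, $(\alpha,\beta)$ is then supported on a single index, where it equals $(1,1)$, $(2,0)$ or $(0,2)$. So (F2) gives $K_\alpha K_\beta\le2/d^2$. Lemma 4 therefore applies with $a=2$, the same $t$ and $\zeta$, and $b^2=\bar D_0(\phi)$. This gives (5). ∎

It remains to remove the effect of the inlier directions on outlier rows. Here the pairwise correlation argument of [4] can be used.

**Proposition 3.** *Let the events $\{i\in G\}$ be independent, with probabilities satisfying $\sum r_i^2\le1$ and $\sum r_i=o(\sqrt n)$. There is an event $\mathcal A$ of probability $1-o(1)$ such that, for every fixed $\phi:\mathbb R^n\to[0,1]$, the inequality*
$$|\bar D_0(\phi)-\nu^{\otimes n}(\phi)|\le\Big(\frac{C\ell^8}{d}+e^{-\ell/2}\Big)\sqrt{\nu^{\otimes n}(\phi)}\tag{6}$$
*holds on $\mathcal A$ outside an event of probability $2e^{-\ell}$.*

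*Proof.* Fix $S\subset G$ of size $s\le\sqrt n$, and define
$$\Psi_\alpha=\mathbb E_x\psi_\alpha\big((\langle x,u_i\rangle)_{i\in S}\big),\qquad W_j=\sum_{|\alpha|\ge2j}\Psi_\alpha^2 .$$
As a function of $u_S$, the coefficient $\Psi_\alpha$ has total degree $|\alpha|$. It vanishes if $|\alpha|$ is odd, or if $\alpha$ has exactly one nonzero entry.

By (F1) and Lemma 3, $\mathbb E\Psi_\alpha^2\le\mathbb E\xi^{|\alpha|}$. Summing over $\alpha$ gives $\mathbb EW_j\le s^{2j}\,\mathbb E[\xi^{2j}(1-\xi)^{-s}]$. Lemma 3 and the Cauchy–Schwarz inequality now give
$$\mathbb EW_0\le4e^{2s^2/d},\qquad\mathbb EW_j\le4(4js^2/d)^j\quad(j\ge1,\ s\le\ell).\tag{7}$$

Let $L_S$ be the density of $h_S$ under $\bar D_0$, relative to $\nu^{\otimes S}$. The variables $(\langle x,u_i\rangle,\langle y,u_i\rangle)_{i\in S}$ have density $\sum\Psi_\alpha\Psi_\beta\,\psi_\alpha\otimes\psi_\beta$ relative to the product of their marginals. Multiply each pair by an independent random sign. This leaves $h_S$ unchanged and retains only the terms in which every $\alpha_i+\beta_i$ is even. A nonzero retained term with $\beta=0\ne\alpha$ has $|\alpha|\ge4$. Hence Jensen's inequality gives
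$$\|L_S\|_2\le W_0,\qquad\|L_S-1\|_2^2\le W_1^2+2W_2 .$$

For $s\le\ell$ and $a=1,2$, apply Lemma 4 to $(\Psi_\alpha)_{|\alpha|\ge2a}$, with $t=\ell^2$, $\zeta^2=4\ell^4/d$ and $b=2$. By (7), we get $\|L_S-1\|_2\le C\ell^8/d$ with probability at least $1-4e^{-\ell^2}$. Let $\mathcal A$ be the event that $|G|\le\sqrt n$ and that this bound holds for all $S\subset G$ with $|S|\le\ell$. There are at most $(n+1)^\ell$ such sets, so $\mathbb P(\mathcal A)=1-o(1)$.

Let $\mathcal E\subset\mathcal A$ be any event determined by $(G,u_G)$ with $\mathbb P(\mathcal E)\ge e^{-\ell}$. The density of $\bar D_0$ relative to $\nu^{\otimes n}$ is $L_G$. Take an independent copy, marked by primes, and put $S=G\cap G'$. Integrating out the other coordinates gives $\langle L_G,L'_{G'}\rangle=\langle L_S,L'_S\rangle$.

On $\mathcal E\times\mathcal E'$, this inner product is at most $1+(C\ell^8/d)^2$ when $|S|\le\ell$. When $\ell<|S|=s\le\sqrt n$, it is at most $W_0W_0'$, whose mean given $(G,G')$ is at most $16e^s$ by (7). Also $\mathbb P(|S|=s)\le(\sum r_i^2)^s/s!\le1/s!$. Therefore
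$$\big\|\mathbb E[L_G\mid\mathcal E]-1\big\|_2^2\le\Big(\frac{C\ell^8}d\Big)^2+e^{2\ell}\sum_{s>\ell}\frac{16e^s}{s!}\le\Big(\frac{C\ell^8}d\Big)^2+e^{-\ell}.$$
By Cauchy–Schwarz, $\big|\mathbb E[\bar D_0(\phi)\mid\mathcal E]-\nu^{\otimes n}(\phi)\big|$ is at most the right side of (6). So the part of $\mathcal A$ on which (6) fails upward has probability less than $e^{-\ell}$. The same holds for the part on which it fails downward. ∎

## Appendix B. Proof of Theorem 1

Set $\delta=\varepsilon/40$ and $C_\varepsilon=(2C_0)^4/\delta$. Define
$$\eta=\frac{\delta\lambda}{\log n},\qquad q'=2-\eta,\qquad q=\frac{2-\eta}{1-\eta},\qquad M=C_0\eta^{-1/4},$$
$$p=\frac{(2-5\delta)\lambda}{\log(2M)},\qquad\kappa=\frac{\lambda^2}{\log(C_\varepsilon\log n/\lambda)}=\frac{\lambda^2}{4\log(2M)}.$$
Since $\log\log n\ll\lambda\le\frac12\log n$, Lemma 1 applies. Moreover, $3\le p\le\log n$, $pM=e^{o(\lambda)}$, $\kappa\to\infty$ and $8\kappa\le\ell/2$.

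For a query $f$, let $\bar f=(\nu_w\otimes\nu^{\otimes n})(f)$. The oracle answers $\bar f$ whenever this is valid, and $D(f)$ otherwise.

**Step 1: conditioning on the diagonal.** Given $w=(w_1,\dots,w_n)$, the labels are independent, with
$$r_i:=\mathbb P(i\in G\mid w)\le2r\,\frac{d\mu_w}{d\nu_w}(w_i).$$
By Lemma 1, $\mathbb Er_i^{q'}=\mathbb E[\mathbf 1_{i\in G}\,r_i^{1-\eta}]\le2M^2r^{2-\eta}$. Also $nr^2=e^{-2\lambda}$ and $r^{-\eta}\le n^\eta=e^{\delta\lambda}$. By Markov's inequality, with high probability,
$$\sum_ir_i^{q'}\le e^{-(2-2\delta)\lambda},\qquad\sum_ir_i\le\sqrt n\,e^{-\lambda/2}.\tag{8}$$

Fix such a $w$, and put $\theta=e^{-(2-4\delta)\lambda}$. By (8), $\sum_{i:r_i>\theta}r_i\le e^{-2\delta\lambda}$. We may therefore replace each $r_i>\theta$ by zero, which changes the conditional law of the data by $o(1)$ in total variation. All probabilities below refer to this modified law. Given $G$, the directions still have their original distribution.

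Since $\theta(2M)^p(pM)^3=e^{-\delta\lambda+o(\lambda)}\le1$, Lemma 2 applies. By (8), so does Proposition 3.

**Step 2: one query.** Fix $f$. Replacing it by $1-f$ if necessary, assume $\bar f\le1/2$. Put $\tau=\max\{1/n,\sqrt{\bar f/n}\}$.

The answer $\bar f$ is valid whenever $|D(f)-\bar f|\le\tau/3$. Indeed, if $\bar f\le9/n$, then $\tau/3\le1/n$. Otherwise $\tau/3\le\bar f/9$, which gives $D(f)(1-D(f))\ge\bar f/9$.

Let $f_0(h)$ and $f_1(h)$ be the averages of $f$ over $w_0\sim\nu_w$ and $w_0\sim\mu_w$. Then $\nu^{\otimes n}(f_0)=\bar f$, and
$$D(f)-\bar f=(1-r)\big(D_0(f_0)-\bar f\big)+r\big(D_1(f_1)-Q_G(f_1)\big)+rQ_G(f_1)-r\bar f.\tag{9}$$

We start with the third term. Hölder's inequality, Lemma 1 and $\frac12-\frac1q\le\frac\eta3$ give
$$\|f_1\|_q\le M\bar f^{1/q}\le Mn^{\eta/3}\sqrt n\,\tau .$$
By Lemma 2 and (8), the $L^p$ norm of $rQ_G(f_1)$ is at most $2Me^{-(1-\delta/3)\lambda}\tau$. Hence
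$$\mathbb P\big(rQ_G(f_1)>\tau/10\big)\le e^{-(1-\delta)\lambda p}\le e^{-(8-28\delta)\kappa}.$$

Now suppose that $rQ_G(f_1)\le\tau/10$, that (4) holds for $f_1$, and that (5) and (6) hold for $f_0$.

- Since $\ell^8/d=o(n^{-1/2})$, (6) gives $\bar D_0(f_0)=\bar f+o(\tau)$. Then (5) gives $|D_0(f_0)-\bar D_0(f_0)|=o(\sqrt{(\bar f+\tau)/n})=o(\tau)$. So the first term of (9) is $o(\tau)$.
- By (4), the second term has size at most $15\sqrt{(r\ell^3/d)\,\tau}$. This is $o(\tau)$, because $r\ell^3/d=o(1/n)$.
- The fourth term has size at most $e^{-\lambda}\tau$.

Thus, on $\mathcal A$, the answer $\bar f$ is valid outside an event of probability $e^{-(8-28\delta)\kappa}+6e^{-\ell}$.

**Step 3: adaptivity.** Fix also the random bits of the algorithm, and run it with the answers $\bar f$. This produces a deterministic list of at most $e^{(8-40\delta)\kappa}$ queries, and a deterministic index $i_*$. By Step 2, all these answers are valid except with probability
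$$\mathbb P(\mathcal A^c)+e^{-12\delta\kappa}+6e^{-\ell/2}=o(1).$$
When they are valid, the actual run returns $i_*$. Finally, $\mathbb P(i_*\in G)\le\theta=o(1)$. ∎

## Appendix C. Proof of Theorem 2

Recall that $\mathbb P(|\langle x,u\rangle|>t)\le2e^{-dt^2/2}$. With high probability, the vectors $u_i$ ($i\in[n]$) and $v_i$ ($i\in B$) therefore have pairwise inner products at most $\sqrt{6\log n/d}$ in absolute value. Call this event $\mathcal O$, and work on it. Since $d\ge\log^6n$, any $8\log n$ or fewer of these vectors have a Gram matrix $\Sigma$ with
$$\|\Sigma-I\|=o(1/\log n).\tag{10}$$

**Part i).** We have $s\to\infty$, $s=o(T)$ and $\log(T/2s)=(1+o(1))\log(\log n/\lambda)$.

*Chi-square estimates.* Let $\varphi_s$ be the $\chi^2_s$ density, with $s\ge2$. From $\varphi_s(t+z)/\varphi_s(t)=(1+z/t)^{s/2-1}e^{-z/2}$, we get $\Pi_s(t)\ge2\varphi_s(t)$ for all $t$, and $\Pi_s(t)\le4\varphi_s(t)$ for $t\ge2s$. The first bound implies
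$$\Pi_s(t-z)\le e^{z/2}\Pi_s(t)\qquad(z\ge0).\tag{11}$$
Write $\Pi=\Pi_s(T)$. Comparison with $\chi_2^2$ gives $\Pi\ge n^{-1/4}$ and $\Pi_s(2T)\ge n^{-1/2}$. The density bounds give $\Pi_{s-1}(T)\le2\sqrt{s/T}\,\Pi=o(\Pi)$, and
$$\frac{\Pi^2}{\Pi_s(2T)}\ge\frac{T^{s/2-1}}{2^{s-1}\Gamma(s/2)}\ge\frac2T\Big(\frac T{2s}\Big)^{s/2}\ge e^{(2+\varepsilon/7)\lambda}.\tag{12}$$

*Gaussian approximation.* Write $x=Z/\|Z\|$ with $Z$ standard Gaussian. The inner products of $\sqrt d\,x$ with vectors of Gram matrix $\Sigma$ form the vector $(\sqrt d/\|Z\|)\Sigma^{1/2}\gamma$, where $\gamma$ is standard Gaussian. Outside probability $O(n^{-2})$, we have $\|\gamma\|^2\le C\log n$ and $\sqrt d/\|Z\|=1+o(1/\log n)$. The same applies to $y$. By (10), the sum $\sum_{i\in S}h_i$ is then within $o(1)$ of
$$\sum_{i\in S}\gamma_i\gamma_i'\quad\text{(outlier row)},\qquad\sum_{i\in S\cap G}\gamma_i^2+\sum_{i\in S\cap B}\gamma_i\gamma_i'\quad\text{(inlier row)},$$
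where the $\gamma_i,\gamma_i'$ are independent standard Gaussians. This holds uniformly in $S$. Note that $\pm\gamma_i\gamma_i'\le(\gamma_i\pm\gamma_i')^2/4$, and the right side is distributed as $\chi_1^2/2$.

*Correctness of the test.* There are three cases, in each of which (11) absorbs the $o(1)$ shift.

- For outlier rows, the symmetry $y\mapsto-y$ gives $D_0(f_S^+)=D_0(f_S^-)$ exactly. The common value is at most $2\Pi_s(2T)$.
- For inlier rows and $S\subset G$, we have $D_1(f_S^+)=(1+o(1))\Pi$ and $D_1(f_S^-)=0$.
- For inlier rows and $S\not\subset G$, the Gaussian sum and its negative are both stochastically dominated by an independent sum $\chi^2_{s-1}+\chi_1^2/2$. By (11), this reaches $T$ with probability at most $\mathbb Ee^{\chi_1^2/4}\,\Pi_{s-1}(T)=\sqrt2\,\Pi_{s-1}(T)$. Hence $D_1(f_S^\pm)=o(\Pi)$.

So $D(f_S^+)-D(f_S^-)=r\Pi\,(\mathbf 1\{S\subset G\}+o(1))$. The error in each answer is at most
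$$\frac1m+\sqrt{\frac{2r\Pi}m}+\sqrt{\frac{2\Pi_s(2T)}m}.$$
The first two terms are $o(r\Pi)$, because $mr\Pi\ge n^{1/4-o(1)}$. By (12), the third is at most $2e^{-\varepsilon\lambda/14}(\log n)^{3/2}\,r\Pi=o(r\Pi)$. Therefore an $s$-set passes if and only if it is contained in $G$.

*Size of the pool.* For $t\ge\sqrt{d-1}$, we have $-2\le(\log g)''(t)\le-1$. Hence $t_*-\sqrt{d-1}\le C\sqrt{\log n}$, and
$$e^{-Cz\sqrt{\log n}-z^2}\le g(t_*+z)/g(t_*)\le e^{-z^2/2}\qquad(z\ge0).$$
So $|U\cap G|$ is binomial, with mean between $C^{-1}\log^{5/2}n$ and $C\log^3n$. With high probability it exceeds $s$, and the algorithm returns $G$.

By (2), (3) and $|\sinh z|\ge|z|$, the density of $\nu_w$ is at most $\sqrt{2\pi}\,g^2$. Hence $\mathbb E|U\cap B|\le Cng(t_*)^2=Ce^{2\lambda}\log^6n$. With high probability, $|U|\le e^{(2+o(1))\lambda}$. Step 2 of the algorithm makes at most $2|U|^s$ queries and Step 3 at most $2n$, which proves i).

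**Part ii).** Now take $s=\lceil3\log n\rceil$. For every $s$-set $S$, query $f_S=\mathbf 1\{h_i\ge0\text{ for all }i\in S\}$.

In an outlier row, given $y$, this event has the probability of an orthant under $\mathcal N(0,\Sigma)$. Comparing densities with an isotropic Gaussian and using (10), we get
$$D_0(f_S)\le\big(\|\Sigma\|\|\Sigma^{-1}\|\big)^{s/2}\,2^{-s}\le n^{-2}.$$
In an inlier row, the probability is $1$ if $S\subset G$. If $S$ contains an outlier $i$, it is at most $1-\arccos\langle u_i,v_i\rangle/\pi=\frac12+o(1)$.

The oracle error is $o(r)$, since $rm\ge\log n$. With high probability $|G|\ge s$, and then $G$ is the union of the sets whose answer is at least $3r/4$. ∎

## Appendix D. Proof of Theorem 3

For both types of row, $\mathbb P(|h_i|>t)\le4e^{-t/2}$. Hence clipping changes the two moments by $o(1/n)$, and the presence of inlier rows changes them by $O(r)=O(n^{-1/2})$. After the rescaling is undone, the oracle error is $O(\log^8n/\sqrt m)=o(\delta_n)$. By (1), every $(a_{ij}-b_{ij})^2$ is estimated within $o(\delta_n)$.

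Consequently $G$ is a clique, and every edge is *consistent*, meaning that $(a_{ij}-b_{ij})^2\le2\delta_n$. Put $\Delta=\sqrt n/d\ge\log^{21}n$. Given $a_{ij}$, consistency confines $\sqrt d\,b_{ij}$ to an interval of length $\sqrt{8\log^{10}n/\Delta}\le\Delta^{-1/4}$.

Condition on $G$, with $|G|\ge2s$. For an $s$-set $S$, condition further on all the $u_i$ and on $v_S$. Suppose that the Gram matrix of $v_S$ is at least $I/2$, as it is on the event $\mathcal O$ of Appendix C. The first $s$ coordinates of a uniform point of $\sqrt d\,S^{d-1}$ have density at most
$$\frac{\Gamma(d/2)}{\Gamma((d-s)/2)(\pi d)^{s/2}}\le(2\pi)^{-s/2}.$$
So, for $j\in B\setminus S$, the vector $(\sqrt d\,b_{ij})_{i\in S}$ has density at most $1$. It follows that
$$\mathbb P(j\text{ is consistent with every }i\in S)\le\Delta^{-s/4}\le n^{-6}.\tag{13}$$
These events are conditionally independent for different $j$.

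Apply (13) to one fixed $S\subset G$. With high probability, no outlier is a common neighbor of $S$. Hence $G$ is one of the candidates in Step 3 of the algorithm.

Any other clique of size at least $|G|$ contains a set $K$ of size exactly $|G|$ with $t\ge1$ outliers. For each $t$ there are at most $n^{2t}$ such sets. List $K$ with its inliers first, and let $S$ consist of the first $s$ elements. Since $|K|\ge2s$, at least $t/2$ of its outliers lie outside $S$. By (13), the probability that some such $K$ is a clique is at most
$$\mathbb P(\mathcal O^c)+\sum_{t\ge1}n^{2t}n^{-3t}=o(1).$$
Thus $\hat G=G$ with high probability. Every query involves two coordinates, so Proposition 1 supplies the answers from $H$. Step 3 takes time $n^{s+O(1)}$. ∎
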